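\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\bm{J}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Policy Gradient Guarantee for\\ Concave Scalarized Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing long-term rewards are often balanced by maximizing a concave function of them. Bai, Agarwal and Aggarwal gave a global guarantee for this problem: with $M$ objectives and discount factor $\gamma$, policy gradient is $\epsilon$-optimal, up to an approximation error, after $\cO\big(\frac{M^4\sigma^2}{(1-\gamma)^8\epsilon^4}\big)$ trajectories. We give a self-contained proof of about one page. It applies a single performance difference inequality twice, to the optimal policy and to a policy one step downhill. The bound follows for every parameter vector, with $\epsilon=0$. For a single linear objective, Naskar et al.\ recently found this phenomenon using Ekeland's principle. Our argument needs no variational principle and no differentiability of the objective.
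\end{abstract}

\section{Introduction}
Classical reinforcement learning maximizes one expected cumulative reward. When a policy $\pi$ has several values $J_1^\pi,\dots,J_M^\pi$ to balance, a natural goal is
\[
\max_\pi f(J_1^\pi,\dots,J_M^\pi)
\]
for a concave $f$. For example, a scheduler serving $M$ users can protect the poorly served ones by taking $f(\J)=-\sum_m e^{-J_m}$.

Bai, Agarwal and Aggarwal \cite{BAA} proposed a policy gradient algorithm for this problem and bounded its optimality gap. Their gradient estimator is biased. Their proof bounds three sources of bias, establishes first-order stationarity, compares each update with the natural gradient, and telescopes a Kullback--Leibler (KL) potential.

We avoid all of these steps. Concavity bounds the objective of any policy \emph{from above} in terms of the advantages of the current policy. Applied to the optimal policy, this says that a large optimality gap forces a large slope. Applied to a nearby policy, it says that a large slope allows a definite decrease of the objective. A nearly worst policy in the class allows no such decrease. Its gap is therefore small, and so is the gap of every other policy in the class.

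The contributions of this paper are the following.
\begin{itemize}
\item We prove the main theorem of \cite{BAA} with its stated parameters. The bound holds on every run, for every step size and sample size. The whole proof is in Appendices \ref{app:lemmas} and \ref{app:theorem}.
\item The proof needs neither the variance assumption nor the Lipschitz assumption on $\nabla f$, which \cite{BAA} lists as a limitation. It also covers non-differentiable $f$.
\item As a supplement, we treat assumptions imposed only on a convex set containing the iterates. There the same two lemmas give a bound in expectation with $\tilde{\cO}(\epsilon^{-3})$ trajectories (Appendix \ref{app:local}).
\end{itemize}

\section{Related Work}
Table \ref{tab:works} compares the closest arguments. All of them use the performance difference identity of Kakade and Langford \cite{KL}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
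\hline
Works & Objective & Further ingredients\\ \hline
\cite{Liu} & Linear & KL potential, stationarity, variance bound\\ \hline
\cite{BAA,GA} & Concave & KL potential, stationarity, bias and variance bounds\\ \hline
\cite{Ding,Yuan} & Linear & Gradient domination, smoothness, variance bound\\ \hline
\cite{Naskar} & Linear & Gradient domination, policy gradient theorem, Ekeland's principle\\ \hline
\textbf{This work} & Concave & Gradient domination, one explicit downhill step\\ \hline
\end{tabular}
\caption{Routes to a global bound for Fisher non-degenerate policies.}
\label{tab:works}
\end{table}

\textbf{Policy Gradient with a Linear Objective:} The transferred approximation error comes from Agarwal et al.\ \cite{AKLM}, and Liu et al.\ \cite{Liu} combined it with Fisher non-degeneracy. Ding, Zhang and Lavaei \cite[Lemma 4.7]{Ding} showed that these assumptions bound the optimality gap by the gradient norm, up to the approximation error. Our Eq.~\eqref{eq:up} is the concave form of their gradient domination inequality and has the same derivation. Yuan, Gower and Lazaric \cite{Yuan} used that inequality to obtain $\tilde{\cO}(\epsilon^{-3})$ for vanilla policy gradient.

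The closest work is by Naskar et al.\ \cite[Theorem 3.5 and Corollary 3.6]{Naskar}. They apply gradient domination at near-minimizers supplied by Ekeland's principle. They conclude that, for a linear objective, every policy in the class is within the approximation error of the optimum. That conclusion, and the idea of looking near the infimum, are due to them. Their Theorem 3.5 concerns general differentiable functions, so together with Eq.~\eqref{eq:up} and the policy gradient theorem \cite{Sutton} it would also give Theorem \ref{thm:main}. Our simplification is that the inequality behind Eq.~\eqref{eq:up} already has the right direction for a downhill step. Any minimizing sequence then works, and the objective is never differentiated in the policy parameter.

\textbf{Policy Gradient with a Concave Objective:} Following \cite{BAA}, Ganesh and Aggarwal \cite{GA} reached $\tilde{\cO}(\epsilon^{-2})$ samples with a different algorithm, natural policy gradient with a multi-level estimator. Their analysis keeps the KL potential and the stationarity estimate.

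\section{Formulation}
We use the setting and the assumption numbers of \cite{BAA}. A Markov decision process has measurable state and action spaces, rewards $r_1,\dots,r_M$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$.

\begin{assumption}\label{a:reward}
Each $r_m$ takes values in $[0,1]$.
\end{assumption}

For a stationary policy $\pi$, let $J_m^\pi$, $V_m^\pi(s)$ and $Q_m^\pi(s,a)$ be the expectations of $\sum_{t\ge0}\gamma^tr_m(s_t,a_t)$ starting from $\rho$, from $s$ and from $(s,a)$, respectively. The vector $\J^\pi=(J_m^\pi)_m$ lies in the cube $\mathcal X=[0,\frac1{1-\gamma}]^M$. The advantage is $A_m^\pi=Q_m^\pi-V_m^\pi$.\footnote{The opposite sign is printed in \cite{BAA}. Assumption \ref{a:transfer} is the same under either convention.} Let $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(s_t\in\cdot)$, and write $\E_\pi$ for expectation over $s\sim d^\pi$, $a\sim\pi(\cdot|s)$.

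The parameterized policies have densities $\pi_\theta(a|s)$ and scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, where $\theta\in\Theta=\R^d$. We write $\Phi(\theta)=f(\J^{\pi_\theta})$, and $\pi^*$ denotes an optimal policy.

\begin{remark}
The set $\Theta$ is not specified further in \cite{BAA}. We read it as $\R^d$ because the algorithm there has no projection and Assumption \ref{a:fisher} is stated there for all $\theta\in\R^d$. Appendix \ref{app:local} treats smaller sets.
\end{remark}

\begin{assumption}\label{a:score}
There are $G,B>0$ with $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le B\|\theta-\theta'\|$ for all $s,a$ and $\theta,\theta'\in\Theta$.
\end{assumption}

\begin{assumption}\label{a:concave}
The function $f:\R^M\to\R$ is concave.
\end{assumption}

\begin{assumption}\label{a:lip}
Each partial derivative $\partial_mf$ is $L_f$-Lipschitz on $\mathcal X$.
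\end{assumption}

Since $\mathcal X$ is compact, $f$ is bounded on it, and $|\partial_mf|\le C$ on it for some $C>0$. Define the scalarized advantage and the slope vector by
\begin{equation}\label{eq:def}
A_\theta=\sum_{m=1}^M\partial_mf(\J^{\pi_\theta})\,A_m^{\pi_\theta},
\qquad
v_\theta=\frac{\E_{\pi_\theta}[A_\theta\psi_\theta]}{1-\gamma}.
\end{equation}
Then $|A_\theta|\le\Delta:=\frac{MC}{1-\gamma}$, and $A_\theta(s,\cdot)$ has mean zero under $\pi_\theta(\cdot|s)$.

\section{Policy Gradient Method}
\subsection{The Estimator and the Algorithm}
For a trajectory $\tau$ of length $H$ drawn from $\pi_\theta$, put
\begin{equation}\label{eq:est}
g_m(\tau)=\sum_{t=0}^{H-1}\psi_\theta(s_t,a_t)\sum_{n=t}^{H-1}\gamma^nr_m(s_n,a_n).
\end{equation}

\noindent\textbf{Algorithm 1} \cite{BAA}. Starting from $\theta^0$, repeat for $k=0,\dots,K-1$:
\begin{enumerate}
\item Average the discounted reward vectors of $N_2$ length-$H$ trajectories of $\pi_{\theta^k}$ to get $\hat\J$.
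\item Average $g_m$ over $N_1$ fresh trajectories to get $\bar g_m$.
\item Set $\omega^k=\sum_m\partial_mf(\hat\J)\,\bar g_m$ and $\theta^{k+1}=\theta^k+\eta\,\omega^k$.
\end{enumerate}
The estimator also appears in \cite{BAA} with the inner sum of Eq.~\eqref{eq:est} starting at $n=0$. Theorem \ref{thm:main} covers both forms.

\subsection{Two Properties of the Objective}
Both lemmas are proved in Appendix \ref{app:lemmas}. The first combines the identity of \cite{KL} with concavity, as in \cite[Lemma 8]{BAA}.

\begin{lemma}\label{lem:pd}
For every $\theta\in\Theta$ and every stationary policy $\pi$,
\[
f(\J^\pi)-\Phi(\theta)\le\nabla f(\J^{\pi_\theta})\cdot(\J^\pi-\J^{\pi_\theta})=\frac{\E_\pi[A_\theta]}{1-\gamma}.
\]
\end{lemma}

The second evaluates the right side at a nearby policy. Estimates of this kind are familiar from conservative and trust region policy updates \cite{KL,TRPO}.

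\begin{lemma}\label{lem:near}
Let $c=MC(G^2+B)/(1-\gamma)^3$. For all $\theta,\theta+h\in\Theta$,
\[
\left|\frac{\E_{\pi_{\theta+h}}[A_\theta]}{1-\gamma}-h\cdot v_\theta\right|\le c\|h\|^2.
\]
\end{lemma}

\section{Main Result}
Three more assumptions are made in \cite{BAA}. We use the first only in Appendix \ref{app:local}.

\begin{assumption}\label{a:var}
For every $\theta$, the vector $\tilde g=\sum_m\partial_mf(\J_H)g_m(\tau)$ satisfies $\E\|\tilde g-\E\tilde g\|^2\le\sigma^2$. Here $\J_H$ is the expected discounted reward vector of $\pi_\theta$ over $H$ steps.
\end{assumption}

\begin{assumption}\label{a:fisher}
There is $\mu_F>0$ with $F_\rho(\theta):=\E_{\pi_\theta}[\psi_\theta\psi_\theta^T]\succeq\mu_FI$ for all $\theta\in\R^d$.
\end{assumption}

\begin{assumption}\label{a:transfer}
Let $\omega_*^\theta$ minimize $\E_{\pi_\theta}[(A_\theta-(1-\gamma)\psi_\theta\cdot\omega)^2]$ over $\omega\in\R^d$. For all $\theta\in\Theta$,
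\[
\E_{\pi^*}\big[(A_\theta-(1-\gamma)\psi_\theta\cdot\omega_*^\theta)^2\big]\le\epsilon_{bias}.
\]
\end{assumption}

\subsection{The Global Bound for Multiple Objectives}
The following theorem contains \cite[Theorem 1]{BAA}. It is proved in Appendix \ref{app:theorem}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:reward}--\ref{a:lip}, \ref{a:fisher} and \ref{a:transfer},
\begin{equation}\label{eq:all}
f(\J^{\pi^*})-f(\J^{\pi_\theta})\le\frac{\sqrt{\epsilon_{bias}}}{1-\gamma}\qquad\text{for every }\theta\in\R^d.
\end{equation}
Hence, for every $\epsilon>0$ and every choice of $\eta,K,H,N_1,N_2$, each run of Algorithm 1 satisfies
\begin{equation}\label{eq:avg}
f(\J^{\pi^*})-\frac1K\sum_{k=0}^{K-1}f(\J^{\pi_{\theta^k}})\le\frac{\sqrt{\epsilon_{bias}}}{1-\gamma}+\epsilon.
\end{equation}
This includes the choice in \cite{BAA}, namely $\eta=\frac1{4L_J}$ with $L_J=\frac{MCB}{(1-\gamma)^2}$ and
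\[
K=\cO\Big(\frac{M}{(1-\gamma)^2\epsilon}\Big),\quad
H=\cO\Big(\log\frac{M}{(1-\gamma)\epsilon}\Big),\quad
N_1=\cO\Big(\frac{\sigma^2}{\epsilon}\Big),\quad
N_2=\cO\Big(\frac{M^3}{(1-\gamma)^6\epsilon}\Big).
\]
In particular, $\cO\big(\frac{M^4\sigma^2}{(1-\gamma)^8\epsilon^4}\big)$ trajectories suffice.
\end{theorem}

\begin{remark}
The appendix of \cite{BAA} derives $K,N_1,N_2$ with $\epsilon^2$ in place of $\epsilon$, which accounts for the total of order $\epsilon^{-4}$. Theorem \ref{thm:main} covers both versions.
\end{remark}

\begin{remark}
Assumption \ref{a:lip} serves only to provide bounded supergradients on $\mathcal X$, and every concave $f:\R^M\to\R$ has these. The proof therefore applies unchanged to non-differentiable $f$, such as $\min_mJ_m$. One puts any supergradient in place of $\nabla f$ in Eq.~\eqref{eq:def} and Lemma \ref{lem:pd}, and reads Assumption \ref{a:transfer} with that choice.
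\end{remark}

\section{Conclusion}
The guarantee of \cite{BAA} follows from two applications of one inequality. The proof also shows that the guarantee is a property of the assumptions: the initial policy already satisfies it, as \cite{Naskar} observed for linear objectives. To certify that the algorithm improves the policy, one must weaken the assumptions, for instance as in Appendix \ref{app:local}. We leave open the best dependence on $M$ and $1-\gamma$ in that setting.

\appendix

\section{Proofs for the Properties of the Objective}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:pd}}
\begin{proof}
The inequality is the tangent bound for the concave function $f$. For the equality, follow a trajectory of $\pi$. The Bellman equation gives
\[
\E\big[A_m^{\pi_\theta}(s_t,a_t)\big]=\E\big[r_m(s_t,a_t)+\gamma V_m^{\pi_\theta}(s_{t+1})-V_m^{\pi_\theta}(s_t)\big].
\]
Multiply by $\gamma^t$ and sum over $t\ge0$. The bounded value terms telescope, leaving
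\begin{equation}\label{eq:pd}
\frac{\E_\pi[A_m^{\pi_\theta}]}{1-\gamma}=J_m^\pi-J_m^{\pi_\theta}.
\end{equation}
Now multiply by $\partial_mf(\J^{\pi_\theta})$ and sum over $m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:near}}
\begin{proof}
Fix $s$. For $u\in[0,1]$, let $p_u=\pi_{\theta+uh}(\cdot|s)$ and $q_u=h\cdot\psi_{\theta+uh}(s,\cdot)$, so that $\partial_up_u=p_uq_u$. Assumption \ref{a:score} gives $|q_u|\le G\|h\|$ and $|q_u-q_0|\le uB\|h\|^2$. Integrating in $u$,
\begin{align}
\|p_u-p_0\|_1&\le uG\|h\|,\label{eq:first}\\
\|p_1-p_0-p_0q_0\|_1&\le\int_0^1\|(p_u-p_0)q_u+p_0(q_u-q_0)\|_1\,du\le\tfrac12(G^2+B)\|h\|^2.\label{eq:second}
\end{align}
By Eq.~\eqref{eq:first}, each transition adds at most $G\|h\|$ to the $L^1$ distance between the state laws of $\pi_{\theta+h}$ and $\pi_\theta$. Therefore
\[
\|d^{\pi_{\theta+h}}-d^{\pi_\theta}\|_1\le(1-\gamma)\sum_{t\ge0}\gamma^t\,tG\|h\|=\frac{\gamma G\|h\|}{1-\gamma}.
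\]
Since $A_\theta(s,\cdot)$ has mean zero under $p_0$,
\[
\E_{\pi_{\theta+h}}[A_\theta]=\E_{s\sim d^{\pi_{\theta+h}}}\int A_\theta\,(p_1-p_0)\,da.
\]
The inner integral is at most $\Delta G\|h\|$ in absolute value. So replacing $d^{\pi_{\theta+h}}$ by $d^{\pi_\theta}$ changes the right side by at most $\frac{\gamma}{1-\gamma}\Delta G^2\|h\|^2$. Next, replacing $p_1-p_0$ by $p_0q_0$ changes it by at most $\frac12\Delta(G^2+B)\|h\|^2$, by Eq.~\eqref{eq:second}. What remains is $(1-\gamma)\,h\cdot v_\theta$. The two changes total at most $\frac{\Delta(G^2+B)}{1-\gamma}\|h\|^2=(1-\gamma)c\|h\|^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
\begin{proof}
Write $f^*=f(\J^{\pi^*})$, $b=\sqrt{\epsilon_{bias}}/(1-\gamma)$ and $\kappa=G/\mu_F$. Let $\underline\Phi=\inf_\theta\Phi(\theta)$, which is finite because $f$ is bounded on $\mathcal X$.

\emph{Comparison with the optimal policy.} The normal equation for $\omega_*^\theta$ is $F_\rho(\theta)\omega_*^\theta=v_\theta$, so $\|\omega_*^\theta\|\le\|v_\theta\|/\mu_F$. Apply Lemma \ref{lem:pd} with $\pi=\pi^*$, then Cauchy--Schwarz with Assumptions \ref{a:transfer} and \ref{a:score}:
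\begin{equation}\label{eq:up}
f^*-\Phi(\theta)\le\frac{\E_{\pi^*}[A_\theta-(1-\gamma)\psi_\theta\cdot\omega_*^\theta]}{1-\gamma}+\E_{\pi^*}[\psi_\theta]\cdot\omega_*^\theta\le b+\kappa\|v_\theta\|.
\end{equation}

\emph{Comparison with a policy one step downhill.} Apply Lemma \ref{lem:pd} with $\pi=\pi_{\theta+h}$, where $h=-v_\theta/(2c)$. By Lemma \ref{lem:near},
\begin{equation}\label{eq:down}
\underline\Phi-\Phi(\theta)\le\Phi(\theta+h)-\Phi(\theta)\le h\cdot v_\theta+c\|h\|^2=-\frac{\|v_\theta\|^2}{4c}.
\end{equation}

Take any sequence with $\Phi(\theta_n)\to\underline\Phi$. Eq.~\eqref{eq:down} gives $v_{\theta_n}\to0$, and then Eq.~\eqref{eq:up} gives $f^*-\underline\Phi\le b$. This is Eq.~\eqref{eq:all}. Averaging it over the iterates gives Eq.~\eqref{eq:avg}, however many trajectories were drawn.
\end{proof}

\section{Further Discussion of the Parameter Set}\label{app:local}
This appendix is not needed for Theorem \ref{thm:main}. Suppose the assumptions hold only on a convex set $\Theta\subseteq\R^d$ with nonempty interior. Both lemmas and Eq.~\eqref{eq:up} remain valid, but the downhill step may leave $\Theta$. We then follow the algorithm uphill, as in the gradient domination analyses of \cite{Ding,Yuan}.

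This requires a smoothness constant. We do not rely on $L_J$, whose derivation in \cite[Lemma 6]{BAA} omits the derivatives of the trajectory law and of $\partial_mf$. With $f^*,b,\kappa$ as in Appendix \ref{app:theorem}, put
\[
L=2c+\frac{M^{3/2}L_fG^2}{(1-\gamma)^4},\qquad
\xi=\frac{\sigma}{\sqrt{N_1}}+\frac{M^{3/2}L_fG}{(1-\gamma)^3}\Big(\frac1{\sqrt{N_2}}+\gamma^H\Big)+\frac{MCG(H+1)\gamma^H}{(1-\gamma)^2}.
\]

\begin{proposition}
Let Assumptions \ref{a:reward}--\ref{a:transfer} hold on such a set $\Theta$. Run Algorithm 1 with the estimator \eqref{eq:est} and $0<\eta\le1/L$, and suppose its iterates stay in $\Theta$ almost surely. Then, for $k\ge1$,
\[
f^*-\E\,\Phi(\theta^k)\le b+\kappa\xi+\frac{\eta\xi^2}{2}+\frac{2\kappa^2}{\eta k}.
\]
\end{proposition}

\begin{proof}
\emph{Estimation error.} Condition on $\theta^k=\theta$ and write $\J=\J^{\pi_\theta}$. Let $g_m^\infty$ be Eq.~\eqref{eq:est} with $H=\infty$. The reward at time $n$ multiplies $n+1$ scores, so
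\[
\|g_m\|\le\frac{G}{(1-\gamma)^2},\qquad\|g_m-g_m^\infty\|\le\frac{G(H+1)\gamma^H}{(1-\gamma)^2}.
\]
The score has mean zero in each state, so $(1-\gamma)\E g_m^\infty=\E_{\pi_\theta}[Q_m^{\pi_\theta}\psi_\theta]=\E_{\pi_\theta}[A_m^{\pi_\theta}\psi_\theta]$. Hence $v_\theta=\sum_m\partial_mf(\J)\,\E g_m^\infty$, and
\begin{align*}
\omega^k-v_\theta=\sum_m\Big\{&\partial_mf(\J_H)(\bar g_m-\E g_m)+\big[\partial_mf(\hat\J)-\partial_mf(\J_H)\big]\bar g_m\\
&+\big[\partial_mf(\J_H)-\partial_mf(\J)\big]\E g_m+\partial_mf(\J)\,\E[g_m-g_m^\infty]\Big\}.
\end{align*}
We have $\E\|\hat\J-\J_H\|^2\le\frac{M}{(1-\gamma)^2N_2}$ and $\|\J_H-\J\|\le\frac{\sqrt M\gamma^H}{1-\gamma}$. By Assumptions \ref{a:var} and \ref{a:lip}, the $L^2$ norms of the four sums are bounded by the four terms of $\xi$, in order. Thus $\E\|\omega^k-v_{\theta^k}\|^2\le\xi^2$.

\emph{One step.} Eqs.~\eqref{eq:pd} and \eqref{eq:first} give $\|\J^{\pi_{\theta+h}}-\J^{\pi_\theta}\|\le\sqrt MG\|h\|/(1-\gamma)^2$. Since $\nabla f$ is $\sqrt ML_f$-Lipschitz on $\mathcal X$, the tangent bound in Lemma \ref{lem:pd} loses at most $(L/2-c)\|h\|^2$. Lemma \ref{lem:near} now gives $\Phi(\theta+h)-\Phi(\theta)\ge h\cdot v_\theta-\frac L2\|h\|^2$. Taking $h=\eta\omega^k$ and using $\eta L\le1$,
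\[
\Phi(\theta^{k+1})-\Phi(\theta^k)\ge\frac\eta2\big(\|v_{\theta^k}\|^2-\|\omega^k-v_{\theta^k}\|^2\big).
\]

\emph{Recursion.} Let $\delta_k=f^*-b-\E\,\Phi(\theta^k)$ and $\lambda=\eta/(2\kappa^2)$. Taking expectations and using Eq.~\eqref{eq:up} with Jensen's inequality,
\[
\delta_{k+1}\le\delta_k-\lambda\big(\max(\delta_k,0)^2-\kappa^2\xi^2\big).
\]
Put $y_k=\delta_k-\kappa\xi-\eta\xi^2/2$ and suppose $y_{k+1}>0$. Since $\delta_{k+1}\le\delta_k+\eta\xi^2/2$, we have $\delta_k>\kappa\xi$. The recursion then gives $y_k>y_{k+1}>0$ and $y_{k+1}\le y_k-\lambda y_k^2$, so $1/y_{k+1}\ge1/y_k+\lambda$. Iterating back to $y_0$ shows that $y_k\le1/(\lambda k)$ for all $k\ge1$.
\end{proof}

Take $\eta=1/(4L)$ and average over $k$, bounding the initial gap by $\Delta$. For $\epsilon\le1$, this gives Eq.~\eqref{eq:avg} in expectation with
\[
K=\tilde{\cO}\Big(\frac L\epsilon\Big),\quad
H=\cO\Big(\frac{1}{1-\gamma}\log\frac{2M}{(1-\gamma)\epsilon}\Big),\quad
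N_1=\cO\Big(\frac{\sigma^2}{\epsilon^2}\Big),\quad
N_2=\cO\Big(\frac{M^3}{(1-\gamma)^6\epsilon^2}\Big).
\]
These are the batch sizes derived in the appendix of \cite{BAA}. For a fixed problem the total is $\tilde{\cO}(\epsilon^{-3})$ trajectories, which is below the count of \cite{BAA} for all small $\epsilon$. We do not claim the parameter values of Theorem \ref{thm:main} under these weaker hypotheses.

\end{document}
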